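# Deep Convolutional Neural Networks with Interchangeable Layers: Feature Extraction in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Liu, Lin and Zhou represented every deep fully connected network (DFCN) by a one-channel convolutional network with zero-padding, and argued from the commutativity of convolution that such networks need not extract features in a fixed order. Commutativity fails once biases and ReLUs are present. We show that their conclusion can nevertheless be achieved in a strong form. For any DFCN with $D$ layers and $W$ parameters we construct $2L$ one-channel ReLU layers, $L=O(D^2W\log W)$, each with boundedly many nonzero weights, such that *any $L$ of them, stacked in any order*, yield exactly the features of the DFCN. Such layers also attain the optimal Hölder approximation rate of ordered networks, up to logarithms. Conversely, with boundedly many parameters per layer, exact representation of this kind needs depth and width $\Omega(W)$. Hence the growth in width that zero-padding provides cannot be replaced by depth.

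**Index Terms.** Deep convolutional neural network, zero-padding, commutative law, erasure code, lower bound.

## 1 Introduction

A deep net is a composition, and the order of its factors is usually regarded as part of what it has learned. Experiments qualify this view. Residual networks survive the deletion or exchange of a few blocks [4], and transformers can be trained to tolerate shuffling at some loss of accuracy [5]. It is natural to ask how much expressive power really depends on the order.

This question arises in the work of Han, Liu, Lin and Zhou [1] on expansive deep convolutional neural networks (eDCNNs), which are one-channel networks whose width grows through zero-padding. Building on [2], [3], they proved that eDCNNs with pooling represent any DFCN with a comparable number of parameters. They also proposed the commutative law of convolution [1, Lemma 1] as an advantage of eDCNNs, on the grounds that it frees feature extraction from a prescribed order.

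That law concerns linear filters only. Even with the identity filter, the biases $1$ and $-1$ give $\sigma(\sigma(t+1)-1)=t$ in one order and $\sigma(\sigma(t-1)+1)=1$ in the other, for $t\in[0,1]$. We therefore study three problems.

⋄ (P1): Can the representation theorem of [1] hold for every order of the nonlinear layers, and even when layers are lost?

⋄ (P2): How much approximation power does this cost?

⋄ (P3): Which property of eDCNNs makes it possible?

Our answers are as follows.

• *Feature extraction.* Every DFCN is represented exactly by an arbitrary half of a suitable collection of eDCNN layers, taken in an arbitrary order (Theorem 1).

• *Approximation.* Such layers approximate $\alpha$-Hölder functions at the rate $(L/\log L)^{-2\alpha/d}$, which ordered layers can improve only by logarithmic factors (Theorem 2).

• *Necessity of expansion.* No architecture of bounded width and bounded layer size has the first property, whatever its depth. For shallow targets, our depth is optimal up to a logarithm (Theorem 3).

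The closest earlier construction that we know is due to Zhang, Lu and Zhao [6]. They repeat one fixed-size block, so that the order of the blocks is trivially irrelevant, and obtain the rate $L^{-\alpha/d}$. Repetition of a fixed-size block cannot represent generic large networks exactly. The doubled exponent was known for ordered networks, both fully connected [7] and convolutional [8]. Coded computing [9]–[11] protects matrix products against failing processors, but it uses a separate decoder and keeps the sequence of layers. In our setting the shuffled layers must do the decoding themselves.

We borrow several tools. Encoding a matrix product by values of a product of polynomials is the idea of [9], [10], and our decoder is a systolic array in the sense of [13]. Storing a program in the digits of one weight follows [14]. That zero-padding reveals absolute position was exploited in [15]. Theorem 2 uses the bit-extraction and counting methods of [7], [16].

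Section 2 introduces the model, Sections 3–5 answer (P1)–(P3), and Section 6 concludes. All proofs are in the Appendix.

## 2 Deep Convolutional Neural Networks with Interchangeable Layers

Throughout, $d\ge2$, $\mathbb I^d=[0,1]^d$, $\sigma(t)=\max\{t,0\}$, and logarithms are to base 2. A DFCN of depth $D$ and widths $d_0=d,d_1,\dots,d_D$ has the feature map
$$\vec V=\sigma\circ\mathcal J_D\circ\cdots\circ\sigma\circ\mathcal J_1,$$
where $\mathcal J_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ is affine. It has $W=\sum_\ell d_\ell(d_{\ell-1}+1)$ parameters.

For a filter $\vec w$ of length $s$, that is, supported on $\{0,\dots,s\}$, and $\vec v\in\mathbb R^{d'}$, put
$$(\vec w*\vec v)_j=\sum_{k=1}^{d'}w_{j-k}v_k,\qquad j=1,\dots,d'+s.$$
An *eDCNN layer* is a map $\Phi(\vec v)=\sigma(\vec w*\vec v+b\mathbf 1)$ with a scalar bias $b$. This is the restricted layer of [1]. It acts on vectors of any length, so it can be placed anywhere in a network. The first $n$ outputs of the location-based pooling of [1] are
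$$\mathcal S^n_{u,j}(\vec v)=(v_{ku+j})_{k=1}^n .$$

**Definition 1.** A *bag* is a list $(\Phi_1,\dots,\Phi_M)$ of layers, with repetitions allowed. An *$L$-stack* from it is a composition $\Phi_{i_L}\circ\cdots\circ\Phi_{i_1}$ with distinct indices $i_1,\dots,i_L$. The layers are *interchangeable* if all $L$-stacks, followed by one fixed readout, give the same function on $\mathbb I^d$.

For $M=L$ this says that the order is irrelevant. For $M=2L$ any half of the layers may also be lost. The hidden states may depend on the stack, and the readout is not told which stack was used.

## 3 Performance of Interchangeable Layers in Feature Extraction

The following theorem is our main result.

**Theorem 1.** *There are absolute constants $s_0,C\in\mathbb N$ with the following property. For every DFCN feature map $\vec V$ of depth $D$ with $W$ parameters, there exist integers $L\le CD^2W\log W$, $u$, $j$ and a bag of $2L$ eDCNN layers such that every $L$-stack $\Psi$ satisfies*
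$$\mathcal S^{d_D}_{u,j+r}(\Psi(x))=\vec V(x_{r+1},\dots,x_d,0,\dots,0)\tag{1}$$
*for all $x\in\mathbb I^d$ and $0\le r<d$. The layers share one bias, and each filter has length $s_0d$ and at most $C$ nonzero entries.*

The case $r=0$ is exact representation. The other cases give translation-invariance in the sense of [1, Theorem 2], where a shift of the input is compensated by the same shift of the pooling location. That theorem uses $D$ poolings and $D$ free bias vectors at prescribed depths. Here there is one pooling, at the end, and no layer has a prescribed position.

The price is the factor $D^2\log W$ and a longer filter. Our filters are dilated, and their length lies outside the range $s\le d$ considered in [1].

The idea is to make all weights of the DFCN the coefficients of one polynomial $A$. Each layer carries a single value of $A$, together with a common rule that advances a computation held in the padded region. The computation multiplies the current features by whichever values of $A$ arrive, and recovers the next features by interpolation. The multiplication has to take place while the layer is being applied, because a ReLU network cannot multiply two arbitrary stored real numbers exactly.

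## 4 Performance of Interchangeable Layers in Approximation

For $0<\alpha\le1$, let $\mathrm{Lip}^\alpha$ be the set of $f:\mathbb I^d\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty^\alpha$.

**Theorem 2.** *There are $c_1,c_2>0$, depending only on $d$ and $\alpha$, such that the following holds for $0<\varepsilon<1/4$.*

*(a) For every $f\in\mathrm{Lip}^\alpha$ there exist*
$$L\le c_1\varepsilon^{-d/(2\alpha)}\log(1/\varepsilon),$$
*a bag of $2L$ layers of the form in Theorem 1, and a linear readout with two nonzero coefficients, such that all $L$-stacks compute the same function $g$, and $\|f-g\|_{C(\mathbb I^d)}\le\varepsilon$.*

*(b) If every $f\in\mathrm{Lip}^\alpha$ is uniformly within $\varepsilon$ of a linear readout of some composition of $L$ eDCNN layers of filter length $s_0d$, then*
$$L\ge c_2\varepsilon^{-d/(2\alpha)}\big/\sqrt{\log(1/\varepsilon)}.$$

Part (b) follows from a standard counting argument and is included for comparison. Together, the two parts show that fixing the choice and order of the layers saves at most a factor $O(\log^{3/2}(1/\varepsilon))$ in worst-case depth.

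## 5 The Importance of Expansion

Our lower bound is not limited to convolutions. Call a map *algebraic with parameters* $\theta$, a finite set of reals, if at every argument $\vec v$ each coordinate of its value is algebraic over the field $\mathbb Q(\vec v,\theta)$. This covers dense, convolutional and residual ReLU layers, with any of the usual paddings and poolings.

Call a shallow net
$$f(x)=\sum_{i=1}^n\sigma(\vec a_i\cdot x+b_i)\tag{2}$$
*generic* if each hyperplane $\vec a_i\cdot x+b_i=0$ meets the interior of $\mathbb I^d$ and its $W=n(d+1)$ coefficients are algebraically independent over $\mathbb Q$. The second condition holds for almost all coefficients.

**Theorem 3.** *Consider a bag of $M\ge L$ algebraic maps with at most $p$ parameters each. Fix an input map and a readout that are algebraic with $q$ parameters in total, and suppose that all hidden vectors have length at most $N$. If every $L$-stack, placed between these two maps, computes the generic net (2) on $\mathbb I^d$, then*
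$$W\le q+pL\qquad\text{and}\qquad W\le q+p(N+1)\frac{M}{M-L+1}.\tag{3}$$

For $M=2L$, the second inequality gives $W\le q+2p(N+1)$, in which the depth does not appear. Thus interchangeable dense layers of width $N$, with affine input map and readout, represent (2) only if $W=O(N^3+dN)$, however many of them are used.

Theorem 1 represents (2) with bounded $p$ and with $q=0$, by summing the pooled entries. In this case (3) forces $L=\Omega(W)$ and $N=\Omega(W)$. For shallow targets our depth is therefore optimal up to a factor $O(\log W)$, and so is our width when $d$ is fixed.

The spare layers are essential to the width bound. The $n$ dense layers
$$(x,h,y)\mapsto\sigma(x,\ \vec a_i\cdot x+b_i,\ y+h),$$
started at $(x,0,0)$ and read out by $y+h$, have width $d+2$ and compute (2) in every order.

Theorem 3 is similar in spirit to the memory lower bound for stream-decodable codes in [12]. That result concerns corrupted bits arriving in a fixed order, and its hypothesis does not cover real-valued states.

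## 6 Conclusion

Nonlinear eDCNN layers can be made interchangeable while keeping exact representation of DFCNs and the optimal approximation exponent. For exact representation by small layers, half of which may be lost, growing width is necessary. These are results on expressivity: the constants are large, the weights require high precision, and we make no claim about training. We do not know whether the factor $D^2\log W$ is needed, or whether the filter length can be made independent of $d$.

## Appendix: Proofs

We first solve the decoding problem on a simple parallel machine. We then convert the machine into a pipeline of ReLU nodes, and the pipeline into eDCNN layers.

### A. Decoding on a register machine

Fix $Q\ge2$ and reals $y_1,\dots,y_Q$. The machine has rows $r=0,\dots,d-1$, each with cells $j=1,\dots,Q$. Every cell has the same absolute number of real registers. In each row a register $v$ is thus a vector $(v_j)$. We set $v_0=v_{Q+1}=0$, $v^\to_j=v_{j-1}$ and $v^\gets_j=v_{j+1}$.

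There are two read-only registers, $\mathbf 1$ and $J$, with $J_j=j$. An input register initially holds $x_{r+1}$ in cell 1 of row $r$. All other entries start at zero.

At each step an adversary supplies a *label* $e\in\{1,\dots,Q\}$, and one of the following instructions is executed in all cells of all rows:

1. $u\gets v\pm w$, $u\gets\sigma(v)$, $u\gets v^\to$, $u\gets v^\gets$, or do nothing;
2. $u\gets vw$, allowed only when all entries of $w$ are $0$ or $1$;
3. *read*: $(u,u')\gets(e\mathbf 1,\,y_ev)$;
4. replace the input register by that of the next row, or by zero in the last row.

A *program* is a fixed finite list of instructions.

If $w$ has integer entries with $|w_j|\le Q$, the product $vw$ costs $O(\log Q)$ instructions. Indeed, suppose $0\le w<2^k$. Start from $u=0$ and repeat $k$ times
$$\beta\gets\sigma(w-2^{k-1}+1)-\sigma(w-2^{k-1}),\qquad w\gets2(w-2^{k-1}\beta),\qquad u\gets2u+\beta v,$$
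keeping $2^{k-1}$ in a register. For signed $w$, treat $\sigma(w)$ and $\sigma(-w)$ separately. The indicator that two integers are equal is $\sigma(1-|v-w|)$.

Two registers $v,a$ form the *buffer*. To *feed* a number $h$ held in cell 1 means to execute
$$v\gets v^\to+h\,1_{J=1},\qquad a\gets Ja+v.$$

**Lemma 1.** *Let $A$ be a real polynomial of degree less than $W$, let $Q\ge2W$, and put*
$$y_e=\frac{A(1/e)}{e^{3Q-1}\prod_{j\le Q,\ j\ne e}(e-j)}.\tag{4}$$
*Assume that no label occurs more than $m$ times, and that $h_0,\dots,h_n$, $n<W$, have been fed into a zero buffer. Let $X(\zeta)=\sum_ih_i\zeta^i$. Then a program of length $O(Q\log Q+Wm)$ makes the coefficients of $Y=AX$ appear in cell 1, in increasing order of degree and at predetermined steps. It releases the buffer before the first coefficient appears.*

*Proof.* The program has four stages.

*Evaluation.* Feed zeros until there have been $2Q$ feeds. The number $h_i$ is in cell $j$ of $v$ after feed $i+j$. Hence
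$$a_j=\sum_ih_ij^{2Q-i-j}=j^{2Q-j}X(1/j).$$

*Collection.* Start with $u=\varphi=0$ and repeat $2Wm$ times
$$(E,E')\gets(e\mathbf 1,y_ea),\qquad u\gets u+1_{J=E}(E'-u),\qquad\varphi\gets\varphi+1_{J=E}(1-\varphi).$$
The set $\Gamma$ of labels that were read has at least $2W$ elements. Now $\varphi$ is its indicator, and $u_i=\varphi_iy_ia_i$. The buffer is no longer needed.

*Weighting.* Put $\lambda=\varphi J$ and $\mu=J-\lambda$. Multiply $u$ successively by $J-\mu'$, where $\mu'$ runs through $\mu$ and its left and right shifts by $1,\dots,Q-1$ places. Cell $i$ meets each of $\mu_1,\dots,\mu_Q$ once, and $Q-1$ further zeros. So $u_i$ is multiplied by
$$i^{Q-1+|\Gamma|}\prod_{j\notin\Gamma}(i-j).$$
Write $U_i=i^{i-1}u_i$ for the new values. By (4),
$$U_i=\frac{Y(1/i)}{\prod_{j\in\Gamma\setminus\{i\}}(1-j/i)}\quad(i\in\Gamma),\qquad U_i=0\quad(i\notin\Gamma).$$
Since $\deg Y<|\Gamma|$, Lagrange interpolation gives the identity of formal series
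$$Y(\zeta)=\sum_{i\in\Gamma}U_i\prod_{j\in\Gamma\setminus\{i\}}(1-j\zeta)=\prod_{j=1}^Q(1-\lambda_j\zeta)\sum_{k\ge0}\nu_k\zeta^k,\qquad\nu_k=\sum_iU_ii^k.\tag{5}$$

*Output.* Start with $g=z=z'=0$, and let one round consist of $g\gets g^\to+u$ followed by $u\gets Ju$. The term that cell $i$ adds in round $k+i$ equals $U_ii^k$, and it reaches cell $Q$ in round $Q+k$. So $g_Q=\nu_k$ after that round, for every $k\ge0$.

From round $Q$ on, follow each round by
$$z''\gets z^\gets+1_{J=Q}\,g,\qquad z\gets z''-\lambda z',\qquad z'\gets z''.$$
Let $Z_j,Z_j''$ be the series whose $k$-th coefficients are $z_j,z_j''$ after the update following round $Q+k$. Then
$$Z_Q''=\sum_k\nu_k\zeta^k,\qquad Z_j=(1-\lambda_j\zeta)Z_j'',\qquad Z_j''=\zeta Z_{j+1}\quad(j<Q).$$
By (5), $Z_1=\zeta^{Q-1}Y$. Thus $3Q$ rounds display all coefficients of $Y$ in $z_1$.

Collection costs $O(Wm)$ instructions. Each other stage costs $O(Q)$ multiplications by integers of modulus at most $Q$. ∎

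### B. From programs to pipelines

A *pipeline* is a weighted directed acyclic graph on nodes $1,\dots,c$. Two sources are called *go* and *in*. The other sources are *entries*, each paired with its own non-source sink, called an *exit*. Some edges are *marked*. The weights may depend on a label $e_t$ supplied at time $t$.

Take a copy of the graph for each block $n\ge0$ and each row $r$. The node values $h_a^t(n,r)$ vanish at $t=0$ and evolve as follows.

- *go* equals $1$ at $t=2n+3$, and $0$ otherwise.
- *in* equals $x_{r+1}$ at $(t,n)=(3,0)$, and $0$ otherwise.
- An entry takes the value that its exit had in block $n-1$ at time $t-1$, or $0$ if $n=0$.
- Every other node takes $\sigma$ of the weighted sum of its predecessors in block $n$ at time $t-1$. A marked edge reads from row $r+1$, and reads $0$ if $r=d-1$.

Induction on $t$ shows that the non-source nodes of block $n$ vanish for $t\le2n+3$, and that
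$$h^t_a(n,r)=0\quad\text{for all }a\text{ and }t\le2n+2.\tag{6}$$

**Lemma 2.** *There are absolute constants $c$ and $R\ge6$ with the following property. Given a program of length $T$, put $T'=T+Q-1$ and $L=5+RT'$. There is a pipeline with $c$ nodes in which every register $u$ has two nodes $u^\pm$ satisfying*
$$h^L_{u^\pm}(2T'+j-1,r)=\sigma(\pm u_j),\qquad1\le j\le Q.$$
*Here $u$ is the final content in row $r$ of a run whose labels form a subsequence of $e_1,\dots,e_L$.*

*Proof.* Prefix $Q-1$ idle instructions. Number the possible instructions $1,\dots,I$, and let the resulting program be $\iota_1,\dots,\iota_{T'}$. Define
$$\pi_\tau=\sum_{i>\tau}\iota_i(2I+1)^{\tau+1-i}.$$
For $\tau<T'$ we have $\pi_\tau\in[\iota_{\tau+1},\iota_{\tau+1}+1/2]$.

*A local rule.* Let the cells range over $\mathbb Z$. After $\tau$ steps, cells $1,\dots,\min\{\tau+1,Q\}$ will be *active*. An active cell holds $o=1$ (the register $\mathbf 1$), $J=j$, $\pi=\pi_\tau$ and its other machine registers. Inactive cells hold only zeros.

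Let $\chi$ be piecewise linear, equal to $1$ on $[0,1/2]$ and to $0$ outside $(-1/2,1)$. In cell $j$, let $\bar\pi$ be the larger of the $\pi$-registers of cells $j-1$ and $j$, and put
$$o'=\max\{o_j,\min\{o_{j-1},Q-J_{j-1}\}\},\qquad\chi_\iota=\chi(\bar\pi-\iota).$$
The new values of $o$, $J$, $\pi$ and the remaining registers are
$$o',\qquad o'(J_{j-1}+1),\qquad o'(2I+1)\Big(\bar\pi-\sum_\iota\iota\chi_\iota\Big),\qquad o'\sum_\iota\chi_\iota G_\iota,$$
where $G_\iota$ is the result of instruction $\iota$. If $o'=1$, then $\chi_\iota$ is the indicator of $\iota=\iota_{\tau+1}$. So the rule activates the cells during the idle prefix and then runs the program.

*A bias-free network.* For $\beta\in\{0,1\}$ and $|v|\le H$,
$$\beta v=\sigma(v-H(1-\beta))-\sigma(-v-H(1-\beta)).$$
Use this identity first in instructions of type 2, then for the factors $\chi_\iota$, and then for $o'$. Each time a large enough $H$ exists, because there are finitely many label sequences and $\mathbb I^d$ is compact. The value of an unselected $G_\iota$ is irrelevant. The rule is therefore a ReLU network of absolute size.

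Replace each bias $b$ by $b\max\{o_{j-1},o_j,o_{j+1}\}$. This changes nothing if one of the three cells is active. Otherwise all inputs and outputs vanish, as required. Represent each signed value $u$ by $\sigma(\pm u)$. Insert copy nodes so that the network is layered and all weights depending on $e$ enter one level. The next row's input register is copied into separate nodes through marked edges. Call the output nodes *state nodes*.

*Wiring.* Connect each state node to input nodes of the network by three chains, passing through one, two and three exit–entry pairs. Pad the chains with copy nodes to equal length. For an absolute $R\ge6$, the state nodes of block $n$ at time $t+R$ then result from applying the rule to those of blocks $n-3,n-2,n-1$ at time $t$. All blocks use the label of one fixed intermediate time. Hence cell $j$ after $\tau$ steps is found in block $2\tau+j-1$ at time $5+R\tau$, provided this holds for $\tau=0$.

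*Initialization.* Send *go* through one exit–entry pair, and add the node $\mathit{start}=\sigma(\mathit{go}-\mathit{entry})$. In each block $n\ge1$ the two signals occur together, at time $2n+3$, and cancel. Thus *start* equals $1$ at $(t,n)=(4,0)$ and $0$ otherwise. Join it to the state nodes $o^+,J^+,\pi^+$ with weights $1,1,\pi_0$. Join *in*, through one copy node, to the positive state node of the input register. These edges create the initial state at time 5 and contribute nothing at other times. ∎

### C. From pipelines to one-channel layers

No layer is known to come first. The positional pattern that separates the nodes must therefore grow by itself out of the zero-padded boundary.

**Lemma 3.** *For each $c$ there are integers $0<\rho_1<\dots<\rho_c<P$ with the following property, where $s_0=P-5$. For any pipeline with $c$ nodes and any $L$, there are eDCNN layers $\Phi^1,\dots,\Phi^Q$ with a common bias, filter length $s_0d$, and at most $P+c^2$ nonzero filter entries each, such that*
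$$\big(\Phi^{e_t}\circ\cdots\circ\Phi^{e_1}(x)\big)_{d(nP+\rho_a)+r+1}=h_a^t(n,r)$$
*for all label sequences, all $x\in\mathbb I^d$ and $2n+3\le t\le L$.*

*Proof.* Number the nodes topologically, with the entries first and the exits last. Regard each exit–entry pair as an additional edge of weight 1. An edge $a'\to a$ then stays in its block if $a'<a$, and leads to the next block if $a'>a$.

*The filters.* For $0\le a\le c$ put
$$g_a=a+(2c+1)a^2,\qquad\rho_a=20g_a,\qquad P=20(2g_c+1).$$
For $a\ne a'$, the difference $g_a-g_{a'}$ determines $a-a'$ by reduction modulo $2c+1$, and then determines $a+a'$. Hence the residues $\langle a,a'\rangle$ of $\rho_a-\rho_{a'}$ modulo $P$ are distinct nonzero multiples of 20.

Define $\omega_0,\dots,\omega_{s_0}$ as follows, for nodes $a,a'\ge1$ and constants $B,\Lambda$ chosen below.

- (T1) $(\omega_0,\dots,\omega_4)=(0,1,0,0,0)$.
- (T2) $(\omega_{\rho_a},\omega_{\rho_a-1},\dots,\omega_{\rho_a-4})$ is $(-1,0,1,-1,0)$ for *in*, $(-1+3/B,0,0,-1/B,0)$ for *go*, and $(-1,0,0,0,0)$ otherwise.
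- (T3) $\omega_{P-\rho_a+i}=0$ for $0\le i\le3$.
- (T4) $\omega_{\langle a,a'\rangle}$ is the weight of the unmarked edge $a'\to a$, or $0$ if there is none.
- (T5) At every other lag $k$, called *inhibitory*, $\omega_k=-\Lambda$.

In particular, the lags $5$ and $s_0$ are inhibitory. The filter of $\Phi^e$ uses the weights for label $e$. It has $w_{dk}=\omega_k$, carries the weight of each marked edge $a'\to a$ at index $d\langle a,a'\rangle-1$, and vanishes elsewhere. The bias is $B$.

Let $G\ge1$ bound the sum of the moduli of the non-inhibitory filter entries, for all labels and all $B\ge3$. Let $H\ge1$ bound all pipeline values up to time $L$. Take
$$\Lambda=10G+2,\qquad B=4\Lambda cH.$$

*Sites.* Call coordinate $dk+r+1$ *site $k$ of row $r$*. After $t$ layers the sites are $0,\dots,ts_0$. Block $n$ consists of the sites $nP,\dots,nP+P-1$. Its first five sites are *anchors*, with values $\kappa_0,\dots,\kappa_4$. The sites $nP+\rho_a$ are *node sites*, and the rest are *idle*.

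Since $B+5BG-\Lambda B/2=0$, we have the following rule.

(∗) If all sites lie in $[0,5B]$, a site that sees a value at least $B/2$ at an inhibitory lag becomes $0$.

*The invariant.* Put $\xi=x_{r+1}$ in block 0 and $\xi=0$ in the other blocks. We prove the following by induction on $t\ge1$.

(i) If $t\ge2n+1$, then in block $n$ we have $\kappa_4\in[B/2,5B]$ and
$$(\kappa_0,\dots,\kappa_3)=\begin{cases}(B,B+\xi,B,B),&t=2n+1,\\(B,2B,2B+\xi,2B),&t=2n+2,\\(B,2B,3B,3B+\xi),&t=2n+3,\\(B,2B,3B,4B),&t\ge2n+4.\end{cases}$$

(ii) If $t\ge2n+2$, the idle sites of block $n$ vanish and its node sites hold $h_a^t(n,r)$.

(iii) If $t=2n+1$, all sites from $nP$ to $ts_0$ lie in $[B/2,5B]$. If $t=2n+2$, all sites beyond $nP+4$ vanish.

For $t=1$ this follows from (T1) and $\Lambda+G\le B/2$. Assume it at time $t$. All sites then lie in $[0,5B]$. Since $s_0<P$, block $n$ sees only blocks $n$ and $n-1$.

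*Marked edges.* Through the filter entry of a marked edge $a'\to a$, site $k$ of row $r$ reads site $k-\langle a,a'\rangle$ of row $r+1$. If $r=d-1$, it reads site $k-\langle a,a'\rangle+1$ of row 0 instead. The residues above are distinct multiples of 20. So an anchor or node site reads an idle site or padding in this way, except that node $a$ of row $r<d-1$ reads node $a'$ of row $r+1$. This is the required behavior.

*Anchors, $t\ge2n+1$.* The anchors of block $n-1$ are out of reach, because $P-4>s_0$. By (T1), (T3) and (ii) for block $n-1$, the new values are $\kappa_0'=B$ and $\kappa_i'=B+\kappa_{i-1}$ for $1\le i\le3$. Moreover,
$$\kappa_4'=B+\kappa_3-\Lambda\sum_ah_a^t(n-1,r)\in[B/2,5B],$$
where the sum is absent for $n=0$. This gives (i) for these blocks.

*Idle sites, $t\ge2n+2$.* An idle site $nP+k$ sees the anchors of its block at those of the lags $k-4,\dots,k$ that do not exceed $s_0$. The only runs of five non-inhibitory lags are those in (T1) and (T2). So one of these lags is inhibitory if $k\le s_0$. If $k>s_0$, the lag $s_0$ is among them. In both cases (∗) applies.

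*Node sites, $t\ge2n+2$.* By (T2), the term $-\kappa_0$ cancels the bias. Node $a$ sees the nodes $a'<a$ of block $n$ and the nodes $a'>a$ of block $n-1$, with the weights (T4). It therefore performs the pipeline update. The nodes *in* and *go* become $\sigma(\kappa_2-\kappa_3)$ and $\sigma((3\kappa_0-\kappa_3)/B)$. By (i), these equal $\xi$ and $1$ when $t=2n+2$, and vanish later. This gives (ii) for these blocks.

*The front.* Let $t=2n+1$, so that $ts_0\ge nP+s_0$. For every site $k$ with $nP+5\le k\le(t+1)s_0$, one of $k-5$ and $k-s_0$ lies in $[nP,ts_0]$. By (iii) and (∗), site $k$ becomes $0$. This proves (iii) at time $t+1$, and with (6) it proves (ii) for block $n$.

Let $t=2n+2$. Every site from $(n+1)P$ on sees only zeros and becomes $B$. This proves (i) for block $n+1$ and (iii). The induction is complete, and (ii) implies the lemma. ∎

### D. Proofs of Theorems 1 and 2

We first combine the lemmas. The blocks in Lemma 2 satisfy $n\le3T'$, so $2n+3\le L$ and Lemma 3 applies. Hence a program of length $T$ yields layers $\Phi^1,\dots,\Phi^Q$ and a depth $L=O(T+Q)$ such that
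$$\mathcal S^Q_{dP,\,j^\pm+r}\big(\Phi^{e_L}\circ\cdots\circ\Phi^{e_1}(x)\big)=\sigma(\pm u),\qquad j^\pm=d\big((2T'-1)P+\rho_{u^\pm}\big)+1,\tag{7}$$
where $u$ is the final content of any chosen register in row $r$.

Suppose that $L\le\Delta(Q\log Q+Wm)$ for an integer $\Delta\ge1$ independent of $Q$ and $m$. Choose $Q=4\Delta W$ and $m=4\Delta\lceil\log Q\rceil$. Then
$$L\le Qm/2=O\big(\Delta^2W\log(\Delta W)\big).\tag{8}$$
We can therefore form a bag of $2L$ layers containing each $\Phi^e$ at most $m$ times. Every stack from this bag satisfies the assumption on labels in Lemma 1.

*Proof of Theorem 1.* List the neurons of the DFCN layer by layer, taking the last layer in reverse order. For a neuron with bias $c_0$ and weights $c_1,\dots,c_n$, write down $c_n,\dots,c_0$. Let the resulting $W$ numbers be the coefficients of $A$, in increasing order of degree. If this $c_0$ is the coefficient of $\zeta^k$ and $h_0=1$, then the coefficient of $\zeta^k$ in $A\sum_{i\le n}h_i\zeta^i$ is the preactivation $c_0+\sum_{i\ge1}c_ih_i$.

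The program feeds $1$. It then alternates $d$ times between feeding cell 1 of the input register and instruction 4. Row $r$ has now fed $1,x_{r+1},\dots,x_d,0,\dots,0$.

For each $\ell=1,\dots,D$, run Lemma 1. When the buffer is released, clear it and feed $1$. Whenever a preactivation of layer $\ell$ appears, pause and feed its ReLU. At the end, $v_1,\dots,v_{d_D}$ are the features on the right of (1).

The program has length $O(D(Q\log Q+Wm))$. Thus (7) and (8), with $\Delta=O(D)$ and $D\le W$, prove the theorem. ∎

*Proof of Theorem 2.* (a) Put $K=\lceil(2/\varepsilon)^{1/\alpha}\rceil$ and
$$F(k)=\lfloor K^\alpha f(k/K)\rfloor,\qquad k\in\{0,\dots,K\}^d.$$
Then $|F|\le K$, and $F$ changes by at most 1 between neighboring grid points. Let $n$ be the least integer with $n^2>2(K+1)^d$. We have $K,d\le n$.

All scalar computations below take place in cell 1 of row 0. Vectors of length $d$ are stored along a register and fetched by shifts.

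*Reduction to partial sums.* List the tuples $(k_1,\dots,k_i)$, $1\le i\le d$, first by length and then lexicographically. Assign to each tuple the value $0$ if $k_i=0$, and otherwise
$$F(k_1,\dots,k_i,0,\dots,0)-F(k_1,\dots,k_i-1,0,\dots,0).$$
After padding with zeros we obtain $t_1,\dots,t_{n^2}\in\{-1,0,1\}$, with partial sums $\Sigma(l)$. By telescoping, $F(k)-F(0)$ is a signed sum of $2d$ values $\Sigma(l)$, where each $l<n^2$ is an affine function of $k$ with integer coefficients.

*Computing $\Sigma(l)$.* Write $l=na+b$ with $0\le a,b<n$, using
$$a=\sum_{i=1}^{n-1}\big(\sigma(l-in+1)-\sigma(l-in)\big).$$
Let the $W=2n$ coefficients of $A$ be the following two tables, each reversed:
$$\big(\Sigma(na)\big)_{a<n},\qquad\Big(\sum_{i=1}^n(2+t_{na+i})7^{1-i}\Big)_{a<n}.$$
Clear the buffer, feed $h_i=\sigma(1-|a-i|)$ for $0\le i<n$, and run Lemma 1. The coefficients of $\zeta^{n-1}$ and $\zeta^{2n-1}$ are $\Sigma(na)$ and the corresponding entry $\gamma$ of the second table.

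With $\operatorname{cl}(t)=\sigma(t)-\sigma(t-1)$, the leading digit of $\gamma$ is $1+\operatorname{cl}(2\gamma-3)+\operatorname{cl}(2\gamma-5)$. Subtracting it and multiplying by 7 exposes the next digit. In this way obtain each $t_{na+i}$, clip it to $[-\sigma(b-i+1),\sigma(b-i+1)]$, and add it to $\Sigma(na)$. The result is $\Sigma(l)$.

These operations also make sense for real $k$. They define a function $\tilde F$ that extends $F$ and does not depend on the labels.

*Uniform approximation.* For $\eta\in\{0,1\}$, with $l$ running over integers of parity $\eta$, put
$$k^\eta(t)=\eta+\sum_{0\le l\le K-2}\big(\sigma(4t-4l-3)-\sigma(4t-4l-5)\big),\qquad\delta^\eta(t)=\min_{0\le l\le K}|t-l|.$$
If $\delta^\eta(t)\le3/4$, then $k^\eta(t)$ is the minimizing $l$. Define
$$g(x)=K^{-\alpha}\max_{\eta\in\{0,1\}^d}\Big[\min\big\{\tilde F\big((k^{\eta_i}(Kx_i))_i\big),K\big\}-2K\sum_i\sigma\big(4\delta^{\eta_i}(Kx_i)-2\big)\Big].$$

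If some $\delta^{\eta_i}(Kx_i)>3/4$, the bracket is at most $-K\le K^\alpha f(x)$. Otherwise it is at most $K^\alpha f(x)+1$. For the parity of a grid point nearest to $Kx$, the penalty vanishes and the bracket is at least $K^\alpha f(x)-2$. Hence $|f-g|\le2K^{-\alpha}\le\varepsilon$.

The program for $K^\alpha g$ calls Lemma 1 at most $2d\,2^d$ times and uses $O_d(Q\log Q)$ other instructions. So (8) holds with $\Delta=O_d(1)$, and
$$L=O_d(n\log n)=O_d(K^{d/2}\log K).$$
By (7), $g$ is $K^{-\alpha}$ times the difference of two output coordinates.

(b) Take a grid of $m\ge(4\varepsilon)^{-d/\alpha}$ points in $\mathbb I^d$ with spacing $(4\varepsilon)^{1/\alpha}$. Every assignment of the values $\pm2\varepsilon$ extends to a member of $\mathrm{Lip}^\alpha$. The networks must therefore realize all $2^m$ sign patterns on the grid.

They have $p=O_d(L)$ parameters, including the readout, and width at most $p$. Once the activation patterns of the earlier layers on the grid are fixed, the preactivations of the next layer, or the outputs, are at most $mp$ polynomials of degree at most $L+1$ in the parameters.

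By [17, Theorem 8.3], $k\ge p$ polynomials of degree at most $\ell$ in $p$ variables have at most $2(6k\ell/p)^p$ patterns of positivity. Thus
$$2^m\le\big[2(6m(L+1))^p\big]^{L+1}.$$
This gives $m=O_d(L^2\log(mL))$, and hence $L=\Omega_d(\sqrt{m/\log m})$. ∎

### E. Proof of Theorem 3

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the values $f(x)$, $x\in\mathbb Q^d\cap\mathbb I^d$. The coefficients of every affine piece of $f$ lie in $\mathbb K$, by interpolation at rational points. The $n$ hyperplanes are distinct, and two pieces adjacent across the $i$-th one differ by $\pm(\vec a_i\cdot x+b_i)$. Hence $\mathbb K$ has transcendence degree $W$.

All of $\mathbb K$ is algebraic over the field generated by the parameters of one stack, the input map and the readout. This gives $W\le q+pL$.

For the second inequality, let $\theta_e$ be the parameters of the $e$-th member of the bag. For finite sets of reals, write $\operatorname{tr}(E\mid U)$ for the transcendence degree of $\mathbb Q(E,U)$ over $\mathbb Q(U)$. We enlarge a finite set $U$, which initially consists of the $q$ parameters of the input map and the readout, and follow the potential
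$$\Pi(U)=\sum_{e=1}^M\operatorname{tr}(\theta_e\mid U)\le pM.$$

Suppose that $\tau=f(x)$ is transcendental over $\mathbb Q(U)$ for some rational $x\in\mathbb I^d$. For a sequence $I$ of at most $L$ distinct indices, let $h_I$ be the hidden vector obtained from $x$ by the input map and the layers in $I$. Then $\tau$ is transcendental over $\mathbb Q(U,h_I)$ when $I$ is empty, and algebraic over it when $I$ has length $L$.

Choose a longest $I$ for which $\tau$ is transcendental over $\mathbb Q(U,h_I)$. Let $U'$ consist of $U$, the coordinates of $h_I$, and $\tau$.

At least $M-L+1$ indices $e$ do not occur in $I$. For each of them, maximality makes $\tau$ algebraic over $\mathbb Q(U,h_{(I,e)})$, and hence over $\mathbb Q(U,h_I,\theta_e)$. Additivity of transcendence degree gives
$$\operatorname{tr}(\theta_e\mid U)\ge\operatorname{tr}(\theta_e\mid U,h_I)=\operatorname{tr}(\theta_e,\tau\mid U,h_I)=1+\operatorname{tr}(\theta_e\mid U').$$
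The other terms of $\Pi$ do not increase. Therefore
$$\Pi(U')\le\Pi(U)-(M-L+1),\qquad|U'|\le|U|+N+1.$$

This step can be repeated at most $pM/(M-L+1)$ times. When it is no longer possible, every element of $\mathbb K$ is algebraic over $\mathbb Q(U)$, and so
$$W\le|U|\le q+(N+1)\frac{pM}{M-L+1}.\qquad∎$$
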